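# PATTERNS HAVING FINITELY MANY MAXIMAL INSTANCES IN COMMON WITH EVERY PATTERN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The intersection of two pattern languages is the union of the languages of the maximal common instances of the two patterns. There are finitely many such instances if both patterns are regular, but there may be infinitely many in general. This paper determines, for nonerasing substitutions, the patterns $p$ that have finitely many maximal instances in common with *every* pattern $q$. They are exactly the patterns whose language is regular over every finite alphabet, and also exactly those whose language is context-free over every finite alphabet. These properties are equivalent to a syntactic condition on $p$, which involves Zimin words and can be tested in NP.

For a fixed $p$ satisfying the condition, the maximal common instances have length polynomial in $|q|$. To show that the condition is necessary, we construct word equations with solutions that code an irrational rotation and avoid all avoidable patterns with a prescribed number of variables.

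*Key words and phrases.* Pattern language, intersection, maximal instance, regular language, unavoidable pattern, word equation.

**1 Introduction.** A *pattern* is a string of constants and variables, and its language consists of the strings that arise when the variables are replaced by nonempty constant strings. Angluin[1] introduced these languages as hypotheses for inductive inference from positive examples. Shinohara[14] showed that they are inferable in polynomial time when the patterns are *regular*, that is, have no repeated variable.

Sato and Mukouchi[13] investigated the inference of intersections of pattern languages. They describe the intersection given by a set $P$ of patterns through the set $\operatorname{mi}P$ of maximal common instances. They observed that $\operatorname{mi}P$ is finite when all patterns in $P$ are regular, whereas $\operatorname{mi}\{axxa,xx\}$ is infinite. This raises the question of how much regularity is needed. For which patterns $p$ is $\operatorname{mi}\{p,q\}$ finite whatever $q$ may be?

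On the other hand, a pattern with repeated variables may generate a regular language. When empty substitutions are allowed and there are at least four letters, Jain, Ong and Stephan[6] showed that every context-free pattern language is generated by a regular pattern. They also showed that this fails for nonerasing substitutions, and asked whether a nonerasing pattern language over four or more letters can be context-free without being regular. Reidenbach and Schmid[12] gave necessary conditions and sufficient conditions for regularity and context-freeness over two and three letters. One known source of regularity is unavoidable repetition. For instance, $x_0yyx_1$ generates almost all strings over two letters. The constant-free patterns that are unavoidable over all finite alphabets were characterized by Bean, Ehrenfeucht and McNulty[3] and by Zimin[15].

In this paper, we show that finiteness of maximal instances and regularity over all alphabets are the same property. We define a syntactic class of *tame* patterns, and prove that a pattern $p$ is tame if and only if $\operatorname{mi}\{p,q\}$ is finite for every $q$, if and only if its language is regular, or context-free, over every finite alphabet (Theorem 6). The finiteness result of [13] extends, with an explicit length bound, to all finite sets in which at most one pattern is not tame (Theorem 2). The question of [6] has a negative answer once the size of the alphabet reaches a bound computable from the pattern. We do not settle that question for a fixed alphabet.

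The main difficulty is to find a suitable $q$ when $p$ is not tame. We need long strings that avoid all avoidable patterns with a given number of variables, and whose repetitions are forced by one fixed word equation. The classical avoiding strings ([3], [15], [2]) come from iterated morphisms. We use codings of the rotation by $\sqrt2$ instead, and prove that they have both properties. Related colourings of Sturmian words have been used to avoid fractional powers (Rampersad et al.[11]).

**2 Preliminaries.** Let $\Sigma$ be a finite alphabet of *constants* and $X$ an infinite set of *variables*. A *pattern* over $\Sigma$ is a nonempty string over $\Sigma\cup X$. A variable is *single* in a pattern if it appears exactly once, and *repeated* if it appears more often.

A *substitution* is a nonerasing homomorphism that fixes the constants. It is written on the right, and $\{x:=u\}$ is the substitution that changes only $x$. We call $p\theta$ an *instance* of $p$ and write $p\theta\preceq p$. For a nonempty finite set $P$ of patterns, $\operatorname{mi}P$ is the set of $\preceq$-maximal common instances of its members, up to renaming of variables.

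Throughout, $\Gamma$ denotes a finite alphabet of constants containing $\Sigma$, and $L_\Gamma(p)$ is the set of instances of $p$ in $\Gamma^+$. As in [13],
$$\bigcap_{p\in P}L_\Gamma(p)=\bigcup_{r\in\operatorname{mi}P}L_\Gamma(r).\tag{1}$$
Indeed, a string on the left becomes a common instance over $\Sigma$ when the letters of $\Gamma\setminus\Sigma$ are read as variables. It is an instance of only finitely many patterns up to renaming, so it lies below a maximal common instance. Finite unions are allowed to be empty.

A *factor* is a contiguous substring, and a *gap* is a place between two adjacent symbols. If $w=p\theta$, the $|p|-1$ gaps of $w$ between the images of consecutive symbols of $p$ are the *cuts*.

A string $\pi$ *embeds* in a finite or infinite string $u$ if some nonerasing homomorphism maps $\pi$ to a factor of $u$. Here all symbols of $\pi$ are treated as variables. The relation is transitive. We call $\pi$ *unavoidable* if, over each finite alphabet, it embeds in all sufficiently long strings.

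The *Zimin words* are $Z_0=\varepsilon$ and $Z_n=Z_{n-1}z_nZ_{n-1}$, where $z_1,z_2,\dots$ are variables. We use three elementary facts (cf. [15]).

- **(Z1)** The symbol $z_1$ fills exactly the odd positions of $Z_n$, and deleting it leaves a copy of $Z_{n-1}$.
- **(Z2)** In a nonempty factor of $Z_n$, the symbol of largest index appears only once. Hence a nonempty string whose symbols are all repeated embeds in no Zimin word.
- **(Z3)** From $n$ and $\sharp\Gamma$ one can compute $f$ such that $Z_n$ embeds in every string of length $f$ over $\Gamma$.

**3 Tame patterns and their maximal instances.** Put
$$T_n=c\,Z_n\diamond Z'_n\,d,$$
where $Z'_n$ is a copy of $Z_n$ on new variables, and $c,\diamond,d$ are three further variables.

Let $p$ be a pattern with $v$ distinct variables and let $n=v+2$. We take the variables of $T_n$ to be different from those of $p$. A repeated variable $x$ of $p$ is *shrinkable* if there is a substitution $\tau$ such that
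$$p\tau=p\{x:=T_n\}\quad\text{and}\quad\diamond\text{ appears in }y\tau\text{ for some single variable }y\text{ of }p.$$
The pattern $p$ is *tame* if all its repeated variables are shrinkable. This does not depend on the alphabet over which $p$ is considered.

Regular patterns are tame, while $xx$ and $axxa$ are not. The pattern
$$p_1=x_0\,xy\,x_1\,a\,x_2\,yx\,x_3$$
is tame. Since $T_n$ begins with $cz_1z_2z_1$, we can take $x\tau=z_1$ and $y\tau=z_2$ in both tests, and let the single variables absorb the rest. The pattern $p_1ay$ is not tame. In the test for $x$, the constants force $y\tau=y$. Then $x\tau$ is both a suffix and a prefix of $T_n$, and so equals $T_n$.

**Lemma 1** *Let $p$ be a tame pattern with $v$ variables, let $n=v+2$, and let $w\preceq p$. Then $w=p\theta$ for some $\theta$ such that $x\theta\not\preceq T_n$ for every repeated variable $x$.*

*Proof.* Choose $\theta$ with $w=p\theta$ so that the total length of the images of the single variables is greatest. Suppose that $x\theta\preceq T_n$ for a repeated $x$. Then $w=p\{x:=T_n\}\theta'$ for some $\theta'$ that agrees with $\theta$ on the other variables of $p$. Let $\tau$ show that $x$ is shrinkable, so that $w=p\tau\theta'$.

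Each single variable of $p$ appears exactly once in $p\tau$, and therefore lies in the $\tau$-image of a single variable. These images also contain $\diamond$. Hence $\tau\theta'$ gives the single variables a greater total length than $\theta$ does, a contradiction. ∎

**Theorem 1** *If $p$ is tame, then $L_\Gamma(p)$ is a union of finitely many languages of regular patterns over $\Gamma$, and these patterns can be computed.*

*Proof.* Take $n$ as in Lemma 1 and $f$ as in (Z3). Every string over $\Gamma$ of length at least $2f+3$ is an instance of $T_n$. By Lemma 1, it suffices to replace the repeated variables of $p$ by nonempty strings of length at most $2f+2$ in all possible ways. ∎

The least possible $f$ is of tower type in $n$ (Carayol and Göller[4], Conlon et al.[5]). In maximal instances, Zimin words appear much earlier. The first step of the next proof adapts an argument of Plandowski and Rytter[10] on shortest solutions of word equations.

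**Lemma 2** *Let $w\in\operatorname{mi}P$ and $C=\sum_{p\in P}|p|$. For $j\ge1$, the word $Z_j$ embeds in every factor of $w$ of length*
$$\ell_j=2^{j(j+1)/2-1}(C+1)^{j-1}.$$

*Proof.* Fix a representation $w=p\theta_p$ for each $p\in P$. Together they have fewer than $C$ cuts. We claim that every factor $u$ with $|u|\ge2$ has an occurrence with a cut in its interior.

Suppose not. Let $u$ begin with the symbols $a,b$, and let $z$ be a new variable. If $a\ne b$, replace the initial $ab$ of every occurrence of $u$ by $z$; these pairs do not overlap. If $a=b$, replace the first symbol of every occurrence of $u$ by $z$. For each $p$, all occurrences of $u$ lie within images of variables, so the replacement can be carried out within these images. The resulting string $w'$ is thus a common instance with $w\preceq w'$.

In the first case $w'$ is shorter than $w$. In the second case it has more distinct symbols than $w$, since the second symbol of the last occurrence of $u$ is not replaced. So $w'$ is not a renaming of $w$, contrary to maximality.

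Consequently $w$ has at most $Ck$ distinct factors of each length $k\ge2$. We now use induction on $j$, the case $j=1$ being trivial. Put $k=2^{j+1}\ell_j$. A factor of length $\ell_{j+1}=(C+1)k$ contains $Ck+1$ occurrences of factors of length $k$. Two of them are equal, say at distance $\delta>0$.

If $\delta>\ell_j$, we obtain a factor $uu'u$ with $|u|=\ell_j$ and $u'\ne\varepsilon$. If $\delta\le\ell_j$, we obtain a factor of length $k$ and period $\delta$, which contains a $2^{j+1}$-th power. In both cases $Z_{j+1}$ embeds. ∎

**Theorem 2** *Let $P$ be a finite set of patterns of total length $C$, and let $q\in P$. Suppose that all patterns in $P\setminus\{q\}$ are tame and have at most $v$ variables, and put $n=v+2$. Then every $w\in\operatorname{mi}P$ satisfies*
$$|w|\le2^{n^2}(C+1)^{n+1}.$$
*In particular, $\operatorname{mi}P$ is finite.*

*Proof.* By Lemma 2, every factor of $w$ of length at least $2\ell_n+3$ is an instance of $T_{n'}$ for all $n'\le n$. By Lemma 1, each $p\in P\setminus\{q\}$ therefore has a representation $w=p\theta_p$ in which the repeated variables have images of length at most $2\ell_n+2\le4\ell_n$. Call a gap of $w$ *free* if, in each of these representations, it is interior to the image of a single variable. Fewer than $4C\ell_n$ gaps are not free.

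Write $w=q\sigma$, and suppose that $|y\sigma|>4C\ell_n$ for a variable $y$ of $q$. Then some gap of $y\sigma$ is free at every occurrence of $y$. Replace the two symbols around this gap of $y\sigma$ by one new variable. This gives a shorter instance $w'$ of $q$ with $w\preceq w'$. For each $p\ne q$, all the changes lie within images of single variables, so $w'\preceq p$. This contradicts maximality.

Hence $|w|\le4C^2\ell_n\le2^{n^2}(C+1)^{n+1}$, where we use $n\ge2$. ∎

**4 Codings of a rotation and word equations.** Let $\alpha=\sqrt2$, and let $\|\xi\|$ be the distance from $\xi$ to the nearest integer. For $t\ge1$, put $m=2^{t+2}$ and
$$D_t=\{(j+k\alpha)/m \bmod 1\mid 0\le j,k<m\}.$$
These points divide the circle $\mathbb R/\mathbb Z$ into $4^{t+2}$ arcs, closed on the left and open on the right. We use the arcs as letters. Let $s_t$ be the two-sided infinite string whose $i$-th letter is the arc containing $i\alpha$. We write $s_t[I]$ for its factor on an interval $I$ of integers.

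If $t\le t'$, then $D_t\subseteq D_{t'}$. Thus $s_t$ is the image of $s_{t'}$ under a letter-to-letter homomorphism.

**Lemma 3** *Let $\ell\ge1$ be an integer.*

1. *$\|\ell\alpha\|>1/(4\ell)$.*
2. *If $s_t[i,i+\ell)=s_t[i',i'+\ell)$, then $\|(i-i')\alpha\|\le2^{-t-2}/\ell$.*
3. *Each factor of $s_t$ appears in all sufficiently long factors of $s_t$.*

*Proof.* Let $a$ be the integer nearest to $\ell\alpha$. Since $|2\ell^2-a^2|\ge1$, we have $\|\ell\alpha\|\ge1/(\ell\alpha+a)>1/(4\ell)$. This is the first assertion.

We next show a density property.

**(D)** If $j$ runs through $\mathbb Z$ and $k$ through $\ell$ consecutive integers, then the numbers $j+k\alpha$ meet every real interval of length $6/\ell$.

We may assume $0\le k<\ell$. By Dirichlet's approximation theorem, there are coprime $a,b$ with $1\le b\le\ell$ and $|b\alpha-a|<1/\ell$. The first assertion gives $1/b<4/\ell$. For $0\le k<b$, the number $j+k\alpha$ is at distance less than $1/\ell$ from $j+ka/b$, and the latter numbers are all the multiples of $1/b$. This proves (D).

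The set $E=\bigcup_{0\le h<\ell}(D_t-h\alpha)$ consists of the points $(j+k\alpha)/m$ with $j\in\mathbb Z$ and $k$ in a range of $m\ell$ consecutive integers. By (D), it meets every arc of length $6/(m^2\ell)$. In particular, the letters are arcs shorter than $1/2$.

Under the hypothesis of the second assertion, let $J$ be the shorter open arc between $i\alpha$ and $i'\alpha$. For $0\le h<\ell$, both ends of $J+h\alpha$ lie in one letter, so $J+h\alpha$ misses $D_t$. Hence $J$ misses $E$, and its length is less than $6/(m^2\ell)\le1/(m\ell)$.

Finally, a given factor starts at position $i$ exactly when $i\alpha$ lies in a certain nonempty finite intersection of left-closed, right-open arcs. This intersection contains an arc of positive length, so (D) gives the third assertion. ∎

The third assertion has the following consequence.

**(S)** If one nonerasing homomorphism maps each of $u_1,\dots,u_k$ to a factor of $s_t$, and $\#_1,\dots,\#_{k-1}$ are distinct new symbols, then $u_1\#_1u_2\cdots\#_{k-1}u_k$ embeds in $s_t$.

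In the next proof, the deletion and reinsertion of a set of symbols is the reduction by free sets of [3] and [15]. The rotation serves to produce such a set.

**Theorem 3** *Every string with at most $t$ distinct symbols that embeds in $s_t$ embeds in $Z_t$.*

*Proof.* We prove the following statement by induction on $t\ge0$. Let $\pi=y_1\cdots y_r$ have at most $t$ distinct symbols, let each symbol $y$ have a positive integer weight $\ell_y$, and put $S_j=\ell_{y_1}+\dots+\ell_{y_j}$. If
$$\|(S_i-S_j)\alpha\|\le2^{-t-2}/\ell_y\quad\text{whenever }y_i=y_j=y,\tag{2}$$
then $\pi$ embeds in $Z_t$. The theorem follows by Lemma 3(2), with the lengths of the images as weights.

The statement is trivial for $\pi=\varepsilon$. Otherwise, call $j-1$ a *start* and $j$ an *end* of the symbol $y_j$. Form a graph on $\{0,\dots,r\}$ by joining any two starts of the same symbol and any two ends of the same symbol. Let $z$ be a symbol of least weight $\ell$.

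A shortest path uses each of the at most $2t$ kinds of edges at most once. Hence, by (2), indices $i,j$ in the same component satisfy
$$\|(S_i-S_j)\alpha\|\le2t\cdot2^{-t-2}/\ell\le1/(4\ell).$$
By Lemma 3(1), the component $\mathcal K$ containing the starts of $z$ does not contain its ends.

For each symbol $y$, let $y^-=1$ if its starts lie in $\mathcal K$, and $y^-=0$ otherwise. Define $y^+$ in the same way from its ends. Then $y_j^+=y_{j+1}^-$. Define new weights
$$\ell'_y=\ell_y+(y^+-y^-)\ell,\qquad\text{so that}\quad0\le\ell'_y\le2\ell_y.$$
Let $Y$ be the set of symbols of new weight $0$. It contains $z$, and every $y\in Y$ has $y^-=1$ and $y^+=0$.

The new partial sums are $S'_j=S_j+(y_j^+-y_1^-)\ell$. Thus $S'_i-S'_j=S_i-S_j$ whenever $y_i=y_j$. Let $\pi'$ be obtained from $\pi$ by deleting the symbols in $Y$. With the new weights, $\pi'$ satisfies (2) for $t-1$. By induction, some nonerasing $\eta'$ maps $\pi'$ to a factor of the copy of $Z_{t-1}$ in (Z1).

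Put $y\eta=z_1$ for $y\in Y$. For $y\notin Y$, obtain $y\eta$ from $y\eta'$ by inserting $z_1$ into every gap, prefixing $z_1$ if $y^-=1$, and appending $z_1$ if $y^+=0$. In both cases, $y\eta$ begins with $z_1$ exactly when $y^-=1$, and ends with $z_1$ exactly when $y^+=0$. Since $y_j^+=y_{j+1}^-$, the symbol $z_1$ alternates with the other symbols in $\pi\eta$. Deleting it leaves $\pi'\eta'$. By (Z1), $\pi\eta$ is a factor of $Z_t$. ∎

A *marking* of a string is obtained by replacing the symbols at some positions by marked copies of themselves. A marking of a homomorphism is obtained by taking a marking of each of its images.

**Lemma 4** *For each $t\ge1$ there are constant-free patterns $F,G$, with at most $3\cdot4^{t+2}+2$ variables in all, such that for infinitely many $N$ some nonerasing homomorphism $\sigma_N$ has the following properties.*

1. *$F\sigma_N=G\sigma_N=s_t[0,N)$.*
2. *If $\sigma'$ is a marking of $\sigma_N$ and $F\sigma'=G\sigma'$, then in this string each letter of $s_t$ is marked either at all of its positions or at none.*

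*Proof.* The Pell equation $2N^2-a^2=1$ has infinitely many solutions in positive integers. Take one with $N\ge2$. Then $a$ and $N$ are coprime, and $0<\alpha-a/N<1/N^2$. For $0\le i<N$, the point $i\alpha\bmod1$ therefore lies in $[r_i/N,(r_i+1)/N)$, where $r_i=ia\bmod N$.

Choose $0<h<N$ with $ha\equiv1\pmod N$, and put $\varphi(i)=(i+h)\bmod N$. Among these $N$ points, $\varphi(i)\alpha$ is the successor of $i\alpha$ around the circle. So the positions of any one letter in $s_t[0,N)$ form a sequence $i,\varphi(i),\dots,\varphi^k(i)$. Call the last position of each sequence *exceptional*.

Divide $[0,N)$ into at most $2\cdot4^{t+2}+2$ intervals so that one interval starts at $N-h$ and each exceptional position is an interval by itself. Then $\varphi$ translates each interval $I$, and the intervals $\varphi(I)$ also partition $[0,N)$. If $I$ is not exceptional, then $s_t[I]=s_t[\varphi(I)]$.

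Take a variable $y_I$ for each $I$. Let $y'_I$ be a further variable if $I$ is exceptional, and let $y'_I=y_I$ otherwise. Let $F$ list the $y_I$ in the order of the intervals $I$, and let $G$ list the $y'_I$ in the order of the intervals $\varphi(I)$. Put $y_I\sigma_N=s_t[I]$ and $y'_I\sigma_N=s_t[\varphi(I)]$. This gives the first property.

If $F\sigma'=G\sigma'$, then a nonexceptional position $i$ is marked exactly when $\varphi(i)$ is. This gives the second property. Up to renaming there are only finitely many pairs $(F,G)$, so one pair serves for infinitely many $N$. ∎

**5 Patterns that are not tame and the characterization.** Fix a pattern $p$ with $v$ variables and a repeated variable $x$ of $p$, and put $n=v+2$. We use a classical fact on word equations (Lentin[7]).

**Lemma 5** *Let $E_1,E_2$ be strings of constants and unknowns, and let $\sigma$ be a substitution with $E_1\sigma=E_2\sigma$. Then there are substitutions $\mu,\theta$ such that $E_1\mu=E_2\mu$ and $\sigma=\mu\theta$ on the unknowns, where $\mu$ introduces no symbols outside $E_1E_2$.*

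*Proof.* Use induction on $|E_1\sigma|$. If both sides are empty, take the identity for $\mu$. If they begin with the same symbol, cancel it. Otherwise they begin, in some order, with an unknown $y$ and another symbol $a$ such that $a\sigma$ is a prefix of $y\sigma$. If $a\sigma=y\sigma$, apply $\{y:=a\}$. If not, apply $\{y:=ay\}$ and remove this prefix from the value of $y$. Then cancel the initial $a$, and compose with the substitution given by induction. ∎

Let $U$ be a nonempty string that embeds in $s_n$, and let $B\ge2$. Put
$$W=e_0U_1e_1U_2\cdots U_Be_B,\qquad w=p\{x:=W\},\tag{3}$$
where $U_1,\dots,U_B$ are copies of $U$ on pairwise disjoint sets of new variables, and $e_0,\dots,e_B$ are further new variables. The factors $e_{l-1}U_le_l$ are the *blocks*. In markings of $w$, we mark only symbols of the $U_l$. A block, marked or not, can appear in such a marking only at the place of the block with the same index in a copy of $W$.

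Suppose that $\sharp\Gamma$ is at least twice the number of distinct symbols in $w$. We then name these symbols and their marked copies by distinct letters of $\Gamma$, each constant of $p$ being its own name. In this way $w$ and its markings become strings over $\Gamma$.

**Lemma 6** *Let $w'$ be a marking of $w$ that is an instance of $p$. Suppose that one copy of $W$ in $w'$ has $|p|$ blocks each of which, with its marks, appears only once in $w'$. Then $x$ is shrinkable.*

*Proof.* Write $w'=p\tau'$. There are $|p|-1$ cuts, and different blocks share no interior gap. So one of the given blocks lies within the image of one symbol $y$ of $p$, and $y$ must be a single variable. Erasing the marks, we obtain $w=p\tau$, where $y\tau$ contains $e_l$ for some $0<l<B$.

Write $W=e_0V_1e_lV_2e_B$. The strings $V_1,V_2$ have no symbol in common, and each embeds in $s_n$ by (S). Let $\bar p$ be obtained from $p$ by replacing each variable $u$ by a new variable $\bar u$. Consider the equation
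$$p\{x:=e_0\,\xi_1\,e_l\,\xi_2\,e_B\}=\bar p.\tag{4}$$
Its $n$ unknowns are $\xi_1,\xi_2$ and the $\bar u$, and all other symbols are treated as constants. It has the solution $\xi_i\mapsto V_i$, $\bar u\mapsto u\tau$. Factor this solution as $\mu\theta$ by Lemma 5.

Since $\xi_i\mu\theta=V_i$, the strings $\xi_1\mu$ and $\xi_2\mu$ consist of unknowns, have no unknown in common, and embed in $s_n$. By Theorem 3, there is a nonerasing homomorphism $\eta$ on their unknowns with
$$Z_n=\beta_1(\xi_1\mu\eta)\beta_2,\qquad Z'_n=\beta_3(\xi_2\mu\eta)\beta_4$$
for some possibly empty strings $\beta_i$. Extend it by
$$e_0\eta=c\beta_1,\qquad e_l\eta=\beta_2\diamond\beta_3,\qquad e_B\eta=\beta_4d,$$
and let it fix the symbols of $p$. Applying $\mu\eta$ to (4) gives $p\{x:=T_n\}=\bar p\mu\eta$.

Every unknown in $\bar y\mu$ appears in $\xi_1\mu$ or $\xi_2\mu$, so its $\theta$-image does not contain $e_l$. But $\bar y\mu\theta=y\tau$ contains $e_l$. Hence $\bar y\mu$ contains $e_l$, and $\bar y\mu\eta$ contains $\diamond$. The substitution $u\mapsto\bar u\mu\eta$ shows that $x$ is shrinkable. ∎

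We recall the interchange lemma of Ogden, Ross and Winklmann[8]. For every context-free language $L$ there is a constant $\kappa>0$ with the following property. Let $2\le k\le\lambda$, and let $R$ be a set of strings of length $\lambda$ in $L$. Then there are an interval $I$ of positions with $k/2<|I|\le k$ and a subset $R'\subseteq R$ with
$$\sharp R'\ge\frac{\sharp R}{\kappa(\lambda+1)^2}$$
such that, for all $u,u'\in R'$, the string agreeing with $u'$ on $I$ and with $u$ elsewhere belongs to $L$.

**Theorem 4** *If $p$ is not tame, then $L_\Gamma(p)$ is not context-free whenever $\sharp\Gamma\ge\gamma_1(p)$, where $\gamma_1$ is a computable function.*

*Proof.* Let $x$ be a repeated variable that is not shrinkable. In (3), take $B=4|p|+8$ and $U=s_n[0,N)$ with $N\ge|p|$. Put $\gamma_1(p)=2(|p|+B+1+4^{n+2}B)$.

The $2^{BN}$ markings $W'$ of $W$ give distinct strings $p\{x:=W'\}\in L_\Gamma(p)$, all of length $|w|=O(N)$. Suppose that $L_\Gamma(p)$ is context-free. Apply the interchange lemma to these strings with $k=|W|$, obtaining $I$ and $R'$.

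At most $B\,2^{(B-1)N}$ markings of $W$ agree with a given one on some block. For large $N$ this is less than $\sharp R'$. So some $u,u'\in R'$ come from markings that differ on every block. Let $w'\in L_\Gamma(p)$ agree with $u'$ on $I$ and with $u$ elsewhere.

The interval $I$ meets at most two copies of $W$, and has at most $|p|$ positions outside them. It therefore shares with one copy an interval of length greater than
$$|W|/4-|p|/2\ge(|p|+1)(N+1).$$
This interval contains $|p|$ whole blocks. Since $|I|\le|W|$, the corresponding blocks of all other copies lie outside $I$ and carry different marks. By Lemma 6, $x$ is shrinkable, a contradiction. ∎

**Theorem 5** *If $p$ is not tame, then there is a pattern $q$, using only the constants of $p$, such that $L_\Gamma(p)\cap L_\Gamma(q)$ is not a finite union of pattern languages over $\Gamma$ whenever $\sharp\Gamma\ge\gamma_2(p)$. Here $\gamma_2$ is a computable function. In particular, $\operatorname{mi}\{p,q\}$ is infinite.*

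*Proof.* Let $x$ be a repeated variable that is not shrinkable. Let $t=4^{n+2}$, the number of letters of $s_n$. By Lemma 3(3), choose $K\ge2$ so that every factor of $s_n$ of length $K$ contains every factor of $s_n$ of length at most two more than $|p|$ times. Take $F,G$ and the $\sigma_N$ from Lemma 4 for $s_t$, and call their variables $y_1,\dots,y_g$.

*Construction of $q$.* Put $I_0=[0,N)$, and choose intervals $I_j$ with $y_j\sigma_N=s_t[I_j]$ for $1\le j\le g$. For $0\le j\le g$ and $I_j=[a,b)$, let $M_j$ and $M'_j$ be copies of $s_n[a-K,a)$ and $s_n[b,b+K)$. These $2g+2$ strings, called *guards*, are written on pairwise disjoint sets of new variables. There are finitely many possibilities for them, so we keep infinitely many $N$ for which they are the same.

With further new variables $\#_j$, put
$$H(\xi)=M_1y_1M'_1\,\#_1\cdots M_gy_gM'_g\,\#_g\,M_0\,\xi\,M'_0,$$
$$U=H(F)\sigma_N=H(G)\sigma_N,$$
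where $\sigma_N$ changes only the $y_j$. The factors $s_t[I_j]$ of $U$ between $M_j$ and $M'_j$ are the *cores*, and the one with $j=0$ is the *main core*.

Since $s_n$ is a letter-to-letter image of $s_t$, one letter-to-letter homomorphism maps every $M_j\,s_t[I_j]\,M'_j$ to a factor of $s_n$. Thus $U$ embeds in $s_n$ by (S). Form $W$ and $w$ by (3) with $B=|p|$.

Let a subscript $l$ indicate that every variable is replaced by its $l$-th copy, and put
$$W_F=e_0H(F)_1e_1\cdots H(F)_Be_B,\qquad W_G=e_0H(G)_1e_1\cdots H(G)_Be_B.$$
Obtain $q$ from $p$ by replacing the first occurrence of $x$ by $W_F$ and all the others by $W_G$. Then $q$ does not depend on $N$. Moreover $w=q\sigma$, where $\sigma$ acts as $\sigma_N$ in each of the $B$ copies and fixes all other variables.

The number of distinct symbols in $w$ is at most
$$|p|+B+1+B\bigl((2g+2)t+g+4^{t+2}\bigr).$$
Let $\gamma_2(p)$ be twice this expression, with $g$ replaced by its bound from Lemma 4.

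*Claim. If $w=q\rho$, then $\rho$ maps each occurrence of a guard in $q$ onto the corresponding occurrence in $w$.*

Consider two adjacent symbols of $w$ that do not lie in one guard or one core. Either one of them is a symbol of $p$, an $e_l$ or a copy of some $\#_j$, or the pair joins a guard to a core. In all cases the pair appears at most $|p|$ times in $w$.

Let $M$ be a guard of $q$. By the choice of $K$, every factor of length two of $M\rho$ appears more than $|p|$ times in $M\rho$. So the image of any occurrence of $M$ lies within one guard or one core. It cannot lie in a core: $M$ has at most $t$ distinct symbols, all repeated, so it does not embed in $s_t$ by Theorem 3 and (Z2). Hence the image lies in a guard, and fills it, since all guards have length $K$. As $q$ and $w$ have equally many occurrences of guards, the claim follows.

The claim shows that $\rho$ agrees with $\sigma$ on the copies of the $y_j$, and maps the copies of $F$ and $G$ onto the corresponding main cores.

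*The intersection.* Suppose that $L_\Gamma(p)\cap L_\Gamma(q)$ is a union of languages $L_\Gamma(r)$, for patterns $r$ over $\Gamma$ of length at most $\lambda$. Choose $N$ so large that every letter of $s_t$ appears more than $B\lambda$ times in $s_t[0,N)$. Since $w$ lies in the intersection, $w=r\theta$ for one of these patterns.

Each of the $B$ main cores in the first copy of $W$ is longer than $\lambda$. So each has a position that lies in the image of a variable of $r$. Choose one such position in each of them, and mark the corresponding letter in the image of that variable. This gives a marking $\theta'$ of $\theta$. The string $w'=r\theta'$ has at most $B\lambda$ marks, at least one in each of these main cores, and it belongs to $L_\Gamma(p)\cap L_\Gamma(q)$.

Write $w'=q\rho'$, and apply the claim after erasing the marks. On the copies of the $y_j$, the substitution $\rho'$ is a marking of $\sigma$. The $l$-th main core of $w'$ is $F_l\rho'$ in the first copy of $W$, and $G_l\rho'$ in every other copy. If these two strings were equal, Lemma 4(2) would give more than $B\lambda$ marks.

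Thus each of the $|p|$ blocks of the first copy appears only once in $w'$. By Lemma 6, $x$ is shrinkable, a contradiction. The last assertion of the theorem follows from (1). ∎

Combining these results, we obtain the characterization.

**Theorem 6** *For a pattern $p$ over $\Sigma$, the following are equivalent.*

1. *$p$ is tame.*
2. *$\operatorname{mi}\{p,q\}$ is finite for every pattern $q$ over $\Sigma$.*
3. *For every finite $\Gamma\supseteq\Sigma$ and every pattern $q$ over $\Gamma$, the language $L_\Gamma(p)\cap L_\Gamma(q)$ is a finite union of pattern languages.*
4. *For every finite $\Gamma\supseteq\Sigma$, the language $L_\Gamma(p)$ is a finite union of languages of regular patterns.*
5. *For every finite $\Gamma\supseteq\Sigma$, the language $L_\Gamma(p)$ is regular.*
6. *For every finite $\Gamma\supseteq\Sigma$, the language $L_\Gamma(p)$ is context-free.*

*There is a computable function $\gamma$ such that each of conditions 3–6 holds for all $\Gamma$ if it holds for one $\Gamma$ with $\sharp\Gamma\ge\gamma(p)$. The set of patterns satisfying the conditions is in NP.*

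*Proof.* Condition 1 implies condition 2 by Theorem 2. It implies condition 3 by Theorem 2 and equation (1), applied with $\Gamma$ in place of $\Sigma$. It implies condition 4 by Theorem 1, and the implications $4\Rightarrow5\Rightarrow6$ are clear. If condition 1 fails, Theorems 4 and 5 show that condition 2 fails, and that conditions 3–6 fail for every $\Gamma$ of size at least $\gamma(p)=\max(\gamma_1(p),\gamma_2(p))$.

For the last assertion, note that $p\{x:=T_n\}$ is generated by a straight-line program of size $O(|p|)$. For each repeated $x$, guess the lengths of the images under $\tau$ in binary. They assign an interval of positions to each symbol of $p$. We check that the intervals fill the string, that the constants match, that equal variables receive equal factors, and that a single variable receives a position of $\diamond$. These factors have straight-line programs computable in polynomial time, and equality of strings so represented is decidable in polynomial time (Plandowski[9]). ∎

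**Corollary 1** *Let $\pi$ be a constant-free pattern, and let $x_0,x_1$ be new variables. Then $\pi$ is unavoidable if and only if $\operatorname{mi}\{x_0\pi x_1,q\}$ is finite for every pattern $q$.*

*Proof.* The pattern $\pi$ is unavoidable exactly when $L_\Gamma(x_0\pi x_1)$ is cofinite for every $\Gamma$. A cofinite language is regular. Conversely, suppose that $L_\Gamma(x_0\pi x_1)$ is regular and its complement is infinite. By the pumping lemma, the complement contains a string with a factor $u^{|\pi|+2}$, where $u\ne\varepsilon$. Such a string is an instance of $x_0\pi x_1$, a contradiction. Now apply Theorem 6. ∎

Note that some lower bound on $\sharp\Gamma$ is needed in Theorem 6. The pattern $x_0yyx_1$ generates a regular language over two letters, but it is not tame, since squares are avoidable over three.
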